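\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Exact Dynamic Average Consensus under Differential Privacy: Necessary and Sufficient Conditions and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when agents on a fixed connected network, using independent private randomness, can track the average of their reference signals exactly while the infinite sequence of their messages stays differentially private. Suppose that the signals move by $O(\gamma_k)$ at iteration $k$, where $\sum_k\gamma_k=\infty$, and that changes of size $\delta_k$ in one signal must be hidden. For nonincreasing $\delta_k$, exact tracking is compatible with $\epsilon$-differential privacy if and only if $\gamma_k\to0$ and $\sum_k\gamma_k\delta_k<\infty$. For approximate differential privacy the series becomes $\sum_k\gamma_k\delta_k^2$. We also give a criterion for arbitrary $\delta_k$, and we decide which convergence rates are attainable, among all rates that satisfy a mild regularity condition. For $\gamma_k=k^{-a}$ with $0<a\le1$ and $\delta_k=k^{-b}$, the earlier guarantee under $\epsilon$-differential privacy needs $a>5/6$ and $b>3/2$. The exact condition is $a+b>1$, and the optimal error exponent is then $\min\{a,(a+b-1)/2\}$. A sample-and-hold algorithm achieves the positive results almost surely and in every moment.
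\end{abstract}

\section{Introduction}

In dynamic average consensus, each agent of a network measures a time-varying reference signal and tries to follow the average of all the signals by talking to its neighbors \cite{zhu,tutorial}. The problem arises in sensor fusion and formation control, and it is a subroutine of many methods for distributed optimization and games. The messages carry information about the signals, which may be positions, costs, or gradients computed from personal data. The survey \cite{tutorial} lists, as a topic for research, how privacy guarantees depend on the rate at which the signals vary.

Several methods hide the signals by using the structure of the network, state decomposition, or masks exchanged over encrypted links \cite{kia,zhang,mask}. Differential privacy (DP) \cite{dwork} against an observer of all messages is more demanding. For static consensus it rules out convergence to the exact average \cite{nozari}. Wang \cite{wang} showed that exact tracking and $\epsilon$-DP over an infinite horizon can coexist when the change to be hidden decays with time; see \cite{wangext} for an extension to games. That algorithm combines a decaying coupling gain with growing Laplace noise. Later work has analyzed infinite-horizon privacy for particular schemes with delays \cite{delay} or channel noise \cite{ma}. To our knowledge, only sufficient conditions are available for exact private tracking with a decaying change.

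These conditions are restrictive. Let $\gamma_k$ bound the motion of the signals at iteration $k$, and let $\delta_k$ be the size of the change to be hidden. We show in Section~\ref{sec:ex} that the hypotheses of \cite{wang} imply
\begin{equation}\label{eq:old}
\sum_k\gamma_k^{6/5}<\infty\qquad\text{and}\qquad\sum_k\delta_k^{2/3}<\infty .
\end{equation}

In this paper we find the exact condition. We work in the setting of \cite{wang}: the network is fixed and connected, $\sum_k\gamma_k=\infty$, the agents randomize independently, and the adversary sees every message. For nonincreasing $\delta_k$, an $\epsilon$-DP algorithm that tracks exactly exists if and only if
\begin{equation}\label{eq:new}
\gamma_k\to0\qquad\text{and}\qquad\sum_k\gamma_k\delta_k<\infty .
\end{equation}
More generally, let $\eta_k$ be a rate that is regular in the sense of Definition~\ref{def:rate}. Then error $o(\eta_k)$ is attainable if and only if $\gamma_k=o(\eta_k)$ and $\sum_k\gamma_k\delta_k^p/\eta_k^{p+1}<\infty$, where $p=1$ for $\epsilon$-DP and $p=2$ for approximate DP. Our main result, Theorem~\ref{th:main}, contains these statements and a criterion that needs no monotonicity of $\delta_k$. Its negative part covers nonlinear and adaptive algorithms, and it assumes only convergence in probability. Corollary~\ref{cor:noise} shows that exact tracking also survives the link noise allowed in \cite{wang}, under the convergence hypotheses of that paper.

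The algorithm rests on two ideas. An agent samples its signal only when the signal may have moved by an amount comparable to the target error, so it spends no privacy in between. In the $\epsilon$-DP version, all of its noise is scaled by one hidden random radius, which avoids the logarithmic loss that independent Laplace noise incurs in almost sure convergence.

Both ideas have antecedents. Input perturbation and sampling are established tools for private streams \cite{leny,fan}. Uniform noise with a common random radius is how the $K$-norm mechanism \cite{hardt} and its $\ell_\infty$ case \cite{steinke} are generated in finite dimension. We add a deterministic width to each coordinate, which lets the construction pass to infinitely many coordinates; a different infinite-dimensional mechanism appears in \cite{lin}. Our approximate-DP noise uses the classical theory of square-summable shifts \cite{shepp}, and bounded DP noise is studied in \cite{dagan}. The lower bounds adapt the volume argument of \cite{hardt} and the correlation attacks of \cite{bun,trace}.

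{\bf Notations:} $\|\cdot\|$ is the maximum norm on $\mathbb{R}^d$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. The all-ones vector is ${\bf 1}$, and $J={\bf 1}{\bf 1}^T/m$. A bar over an agent variable denotes its average over the agents. Iteration indices are superscripts on signals and states, and subscripts on parameters. We set $\sgn(0)=1$ and $0^0=1$, and write a.s.\ for almost surely.

\section{Problem Formulation and Preliminaries}

\subsection{On Dynamic Average Consensus}

There are $m\ge2$ agents. At iteration $k\ge0$, agent $i$ measures $r_i^k\in\mathbb{R}^d$ and produces an estimate $x_i^k$ of $\bar r^k$. The tracking error is
\[
\Err_k=\max_i\|x_i^k-\bar r^k\| .
\]
The weight $L_{il}$ is positive when $l$ belongs to the neighbor set $\mathbb{N}_i$ and zero for the other $l\ne i$. We set $L_{ii}=-\sum_{l\in\mathbb{N}_i}L_{il}$.

\begin{assumption}\label{as:L}
$L$ is symmetric and $\lambda\triangleq\|I+L-J\|_2<1$.
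\end{assumption}

\begin{assumption}\label{as:r}
The known sequences $\gamma_k>0$ and $\alpha_k\in[0,1]$ satisfy $\sum_k\gamma_k=\infty$ and $\alpha_k\le A\gamma_k$ for some constant $A$.
\end{assumption}

We call the signals \emph{admissible} if there is a constant $C$, unknown to the agents, such that
\begin{equation}\label{eq:adm}
\|r_i^{k+1}-(1-\alpha_k)r_i^k\|\le C\gamma_k\qquad\text{for all }i,k.
\end{equation}
This is the signal model of \cite{wang}. We also allow $\alpha_k=0$, in which case \eqref{eq:adm} simply bounds the increments.

\begin{definition}\label{def:alg}
In an \emph{algorithm}, the agents hold independent private seeds $\omega_1,\dots,\omega_m$, uniform on $[0,1]$. The estimate $x_i^k$ and the messages that agent $i$ sends at iteration $k$ are Borel functions of $\omega_i$, of $r_i^0,\dots,r_i^k$, and of the messages it received at iterations $0,\dots,k-1$. Messages take values in a standard Borel space.
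\end{definition}

The next result is used only for Corollary~\ref{cor:noise} and for comparison.

\begin{lemma}[{\cite[Theorem 1]{wang}}]\label{le:wang}
Let Assumptions~\ref{as:L} and~\ref{as:r} hold, with $\alpha_k>0$ and $\alpha_k/\gamma_k$ convergent. Let $\zeta_i^k$ be independent zero-mean vectors with $\EE\|\zeta_i^k\|_2^2\le\sigma_k^2$, and let $\chi_k>0$ satisfy
\begin{equation}\label{eq:wangcond}
\sum_k\alpha_k=\sum_k\chi_k=\infty,\qquad\sum_k\chi_k^2(1+\sigma_k^2)<\infty,\qquad\sum_k\frac{\gamma_k^2}{\chi_k}<\infty .
\end{equation}
For admissible signals, the recursion with $x_i^0=r_i^0$ and
\begin{equation}\label{eq:wang}
x_i^{k+1}=(1-\alpha_k)x_i^k+\chi_k\sum_{l\in\mathbb{N}_i}L_{il}(x_l^k+\zeta_l^k-x_i^k)+r_i^{k+1}-(1-\alpha_k)r_i^k
\end{equation}
satisfies $\Err_k\to0$ a.s.
\end{lemma}

\subsection{On Differential Privacy}

Fix a sequence $\delta_k\ge0$. The adversary observes the sequence $\mathcal{O}$ of all messages ever sent.

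\begin{definition}
Two collections of signals $r,r'$ are \emph{adjacent} if they agree except at one agent $i$, and $\|r_i^k-r_i'^k\|\le\delta_k$ for all $k$. An algorithm is \emph{$(\epsilon,\tau)$-DP} if
\begin{equation}\label{eq:dp}
\PP_r[\mathcal{O}\in G]\le e^\epsilon\,\PP_{r'}[\mathcal{O}\in G]+\tau
\end{equation}
for all adjacent $r,r'$ and all measurable $G$. It is \emph{$\epsilon$-DP} if this holds with $\tau=0$.
\end{definition}

Adjacency in \cite{wang} uses the $\ell_1$ norm and $\delta_k=C_r\chi_k\gamma_k$ for a constant $C_r$. The choice of norm does not matter here, because our criteria are unchanged when $\delta_k$ is multiplied by a positive constant. We use throughout that \eqref{eq:dp} is preserved by randomized post-processing that does not depend on the signals \cite{dwork}.

\subsection{On Rates and Sampling Schedules}

\begin{definition}\label{def:rate}
A positive nonincreasing sequence $\eta_k$ is a \emph{regular rate} if $\eta_k-\eta_{k+1}=o(\min\{\gamma_k,\eta_k\})$.
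\end{definition}

The constant rate $\eta_k=1$ is always regular, and for it $\Err_k=o(\eta_k)$ means exact tracking. Given a regular rate, put
\[
w_k=\frac{\gamma_k}{\eta_k},\qquad s_k=\sum_{l<k}w_l,\qquad q_k=\frac{\delta_k}{\eta_k},\qquad w^*=\limsup_k w_k .
\]
The \emph{clock} $s_k$ measures the possible motion of a signal in units of the target error, and $s_k\to\infty$. Regularity gives $\eta_{k+1}/\eta_k\to1$ and $\log(\eta_k/\eta_{k+1})=o(w_k)$. Hence, for each $H>0$ and all sufficiently large $k$,
\begin{equation}\label{eq:reg}
\eta_k\le2\eta_l\qquad\text{whenever }l\ge k\text{ and }s_l-s_k\le H .
\end{equation}

A \emph{schedule} is an infinite sequence of integers $0=t_0<t_1<\cdots$. Its \emph{gaps} are $g_j=s_{t_{j+1}}-s_{t_j}$. For $p\in\{1,2\}$, its \emph{$p$-cost} is $\sum_jq_{t_j}^p$. For $h>0$, define the \emph{cells} $B_j(h)=\{k:jh\le s_k<(j+1)h\}$ and
\[
\Phi_p(h)=\sum_{j:\,B_j(h)\ne\emptyset}\ \min_{k\in B_j(h)}q_k^p .
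\]
If $h>2w^*$, then eventually $w_k<h/2$. In that case every sufficiently late cell contains an index whose clock value lies in the middle half of $[jh,(j+1)h)$, and it satisfies $\sum_{k\in B_j(h)}w_k\ge h/2$.

\begin{lemma}\label{le:sched}
Let Assumption~\ref{as:r} hold, let $\eta_k$ be regular, and let $p\in\{1,2\}$.
\begin{enumerate}
\item If $\Phi_p(h)<\infty$ for some finite $h>2w^*$, then some schedule has bounded gaps and finite $p$-cost. If $w^*=0$ and $\Phi_p(h)<\infty$ for all $h>0$, then some schedule has $g_j\to0$ and finite $p$-cost.
\item Let $\delta_k$ be nonincreasing. A schedule with $g_j\to0$ and finite $p$-cost exists if and only if $w_k\to0$ and $\sum_kw_kq_k^p<\infty$. The same holds with ``$\to0$'' replaced by ``bounded'' on both sides.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Take $0$ and a minimizer of $q_k$ in each nonempty cell. The cost is at most $q_0^p+\Phi_p(h)$, and the gaps are eventually less than $2h$. For the second claim, do this for $h=1/n$, $n\ge1$, and delete finitely many points from the $n$th set so that its cost is at most $2^{-n}$. The union of these sets and $\{0\}$ has finite cost. For every $n$, its gaps are eventually less than $2/n$.

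2) Take a schedule with bounded gaps and finite cost. For $t_j\le k<t_{j+1}$ we have $w_k\le g_j$. By \eqref{eq:reg} we also have $q_k\le2q_{t_j}$ when $j$ is large. These indices therefore contribute at most $2^pg_jq_{t_j}^p$ to $\sum_kw_kq_k^p$, which proves necessity in both cases.

Conversely, let $h>2w^*$ and let $j$ be large. By \eqref{eq:reg}, $q_l\le2q_k$ for $k\in B_{j-1}(h)$ and $l\in B_j(h)$. Therefore
\[
\min_{l\in B_j(h)}q_l^p\le\frac{2^{p+1}}{h}\sum_{k\in B_{j-1}(h)}w_kq_k^p .
\]
So $\Phi_p(h)<\infty$ for every $h>2w^*$, and part 1 applies.
\end{proof}

\section{Differentially-private Dynamic Average Consensus}

Each agent builds a private copy $y_i^k$ of its signal from noisy samples taken at the times $t_j$. The network then tracks the average of the copies with a standard recursion of the type in \cite{zhu}. The index $p$ selects the noise: $p=1$ gives $\epsilon$-DP, and $p=2$ gives approximate DP.

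The parameters are a schedule and widths $\nu_j>0$ such that
\begin{equation}\label{eq:tune}
\sum_ju_j^p<\infty,\qquad\text{where }u_j\triangleq\delta_{t_j}/\nu_j .
\end{equation}
For $p=1$ we also fix $\epsilon>0$ and define
\[
F(\rho)=\prod_{j\ge0}(1+\rho u_j)^d,\qquad\rho\ge0 .
\]

\begin{lemma}\label{le:R}
If $\sum_ju_j<\infty$, then $e^{-\epsilon\rho}F(\rho)$ is integrable on $[0,\infty)$ for every $\epsilon>0$. The probability density proportional to it has finite moments of all orders.
\end{lemma}

\begin{proof}
The quantity $\rho^{-1}\log(1+\rho u_j)$ is at most $u_j$ and tends to $0$ as $\rho\to\infty$. So $F$ is finite, and $\log F(\rho)=o(\rho)$ by dominated convergence. Both claims follow.
\end{proof}

\noindent\rule{\linewidth}{0.5pt}\\
\textbf{Algorithm 1: Sample-and-hold private average tracking}\\[-1.2ex]
\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item Agent $i$ draws a radius $R_i$ and vectors $U_i^0,U_i^1,\ldots\in[-1,1]^d$. All radii and all coordinates are independent.
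\begin{itemize}
\item If $p=1$, then $R_i$ has the density of Lemma~\ref{le:R}, and the coordinates are uniform.
\item If $p=2$, then $R_i=0$, and the coordinates have density $\cos^2(\pi z/2)$ on $[-1,1]$.
\end{itemize}
\item At iteration $k$, agent $i$ sets
\[
y_i^k=\begin{cases}r_i^k+(\nu_j+R_i\delta_{t_j})U_i^j&\text{if }k=t_j\text{ for some }j,\\(1-\alpha_{k-1})y_i^{k-1}&\text{otherwise.}\end{cases}
\]
\item Starting from $x_i^0=y_i^0$, agent $i$ sends $x_i^k$ to its neighbors and updates
\[
x_i^{k+1}=(1-\alpha_k)\Big(x_i^k+\sum_{l\in\mathbb{N}_i}L_{il}(x_l^k-x_i^k)\Big)+y_i^{k+1}-(1-\alpha_k)y_i^k .
\]
\end{enumerate}
\noindent\rule{\linewidth}{0.5pt}

\section{Convergence Analysis}

Once the radii are drawn, every noise term is bounded. This gives an error bound on every sample path. Let $R=\max_iR_i$.

\begin{theorem}\label{th:conv}
Let Assumptions~\ref{as:L} and~\ref{as:r} and condition \eqref{eq:tune} hold, and let $\eta_k$ be regular. Suppose that $g_j+\nu_j/\eta_{t_j}$ is bounded. Then there is a bounded deterministic sequence $\varphi_k$, independent of the signals, such that Algorithm~1 satisfies
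\begin{equation}\label{eq:path}
\Err_k\le\big(1+C+R+\max_i\|r_i^0\|\big)\,\varphi_k\,\eta_k\qquad\text{for all }k
\end{equation}
whenever \eqref{eq:adm} holds. If $g_j+\nu_j/\eta_{t_j}\to0$, one can take $\varphi_k\to0$.
\end{theorem}

\begin{proof}
For $t_j\le k<t_{j+1}$, define
\[
D_k=\nu_j+R\delta_{t_j}+C\sum_{l=t_j}^{t_{j+1}-1}\gamma_l .
\]
At a sampling time, $\|y_i^{t_j}-r_i^{t_j}\|\le\nu_j+R\delta_{t_j}$. By \eqref{eq:adm},
\[
\|(1-\alpha_k)y_i^k-r_i^{k+1}\|\le\|y_i^k-r_i^k\|+C\gamma_k .
\]
Induction from $t_j$ therefore gives
\begin{equation}\label{eq:hold}
\|y_i^k-r_i^k\|\le D_k,\qquad\|(1-\alpha_k)y_i^k-r_i^{k+1}\|\le D_k .
\end{equation}
In particular, $v_i^k\triangleq y_i^{k+1}-(1-\alpha_k)y_i^k$ has norm at most $D_k+D_{k+1}$.

Fix one of the $d$ coordinates and stack it over the agents. The update becomes $x^{k+1}=(1-\alpha_k)(I+L)x^k+v^k$. Since ${\bf 1}^TL=0$ and $x^0=y^0$, we have $\bar x^k=\bar y^k$ for all $k$. With $\Pi=I-J$, we also have
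\[
\Pi x^{k+1}=(1-\alpha_k)(I+L-J)\Pi x^k+\Pi v^k .
\]
Hence $\|\Pi x^{k+1}\|_2\le\lambda\|\Pi x^k\|_2+\sqrt m\,(D_k+D_{k+1})$. Iterating, and using $\|\bar y^k-\bar r^k\|\le D_k$, we obtain
\begin{equation}\label{eq:explicit}
\Err_k\le D_k+\sqrt m\,\lambda^k\big(D_0+\max_i\|r_i^0\|\big)+\sqrt m\sum_{l=0}^{k-1}\lambda^{k-1-l}(D_l+D_{l+1}).
\end{equation}

It remains to compare this bound with $\eta_k$. We have $\delta_{t_j}=u_j\nu_j$ with $u_j$ bounded, and $\sum_{l=t_j}^{t_{j+1}-1}\gamma_l\le g_j\eta_{t_j}$. The ratio $\eta_{t_j}/\eta_{t_{j+1}}$ is bounded by \eqref{eq:reg}. So there is a constant $c$, depending only on the parameters, such that
\begin{equation}\label{eq:D}
D_k\le c\,(1+C+R)\,(g_j+\nu_j/\eta_{t_j})\,\eta_k\qquad\text{for }t_j\le k<t_{j+1}.
\end{equation}
Fix $\lambda_1\in(\lambda,1)$. Since $\eta_{k+1}/\eta_k\to1$, there is a constant $c'$ with $\lambda^{k-1-l}\eta_l\le c'\lambda_1^{k-1-l}\eta_k$ for all $l<k$. Insert this and \eqref{eq:D} into \eqref{eq:explicit}. Convolution with the summable sequence $\lambda_1^k$ preserves both boundedness and convergence to zero, which proves the theorem.
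\end{proof}

\section{Differential-privacy Analysis}

The next theorem holds for all signals, admissible or not. It also protects the initial values.

\begin{theorem}\label{th:dp}
Let \eqref{eq:tune} hold. Over the infinite horizon, Algorithm~1 is $\epsilon$-DP if $p=1$. If $p=2$, it is $(0,\tau)$-DP with $\tau=\frac\pi2\big(d\sum_ju_j^2\big)^{1/2}$.
\end{theorem}

\begin{proof}
The messages are a fixed Borel function of the samples $(y_l^{t_j})_{l,j}$. Let $r,r'$ be adjacent and differ at agent $i$. The samples of the other agents are independent of those of agent $i$, and they have the same law under $r$ and $r'$. It therefore suffices to compare the noise sequence $\Xi=((\nu_j+R_i\delta_{t_j})U_i^j)_j$ with $\Xi+\Delta$, where $\Delta=(\Delta_j)_j$ is deterministic and $\|\Delta_j\|\le\delta_{t_j}$.

Let $p=1$. Given $R_i=\rho$, the law $\mu_\rho$ of $\Xi$ is the product of the uniform laws on the centered cubes $Q_j(\rho)$ of half-width $\nu_j(1+\rho u_j)$. These cubes satisfy $Q_j(\rho)+\Delta_j\subseteq Q_j(\rho+1)$. For an event $G$ that depends only on the first $N$ samples, it follows that
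\[
\mu_\rho(G-\Delta)\le\prod_{j<N}\Big(\frac{1+(\rho+1)u_j}{1+\rho u_j}\Big)^d\mu_{\rho+1}(G)\le\frac{F(\rho+1)}{F(\rho)}\,\mu_{\rho+1}(G).
\]
By the monotone class theorem, the inequality between the outer terms holds for every measurable $G$. Let $F_*=\int_0^\infty e^{-\epsilon\rho}F(\rho)\,d\rho$. Then
\begin{align*}
\PP[\Xi+\Delta\in G]&=\frac1{F_*}\int_0^\infty e^{-\epsilon\rho}F(\rho)\,\mu_\rho(G-\Delta)\,d\rho\\
&\le\frac{e^\epsilon}{F_*}\int_0^\infty e^{-\epsilon(\rho+1)}F(\rho+1)\,\mu_{\rho+1}(G)\,d\rho\ \le\ e^\epsilon\,\PP[\Xi\in G].
\end{align*}

Let $p=2$. The square root $\phi$ of the coordinate density equals $\cos(\pi z/2)$ on $[-1,1]$ and zero elsewhere. It is absolutely continuous, with $\|\phi'\|_{L^2}=\pi/2$. So $\|\phi(\cdot-u)-\phi\|_{L^2}\le\pi|u|/2$ for every $u$. After division by $\nu_j$, each coordinate of sample $j$ is shifted by at most $u_j$.

The squared $L^2$ distance between square roots of densities is subadditive over products, and the distance itself bounds the total variation distance. Thus the laws of the first $N$ terms of $\Xi$ and $\Xi+\Delta$ are within $\tau$ in total variation, for every $N$. The monotone class theorem extends this to the full sequences.
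\end{proof}

\begin{remark}
Independent Laplace noise cannot replace the noise of Algorithm~1. Take $d=1$ and $\delta_{t_j}=1/(j\log^2j)$ for $j\ge2$, which is summable. Laplace noise with scales $\nu_j$ has privacy budget $\sum_j\delta_{t_j}/\nu_j$. By the Borel--Cantelli lemma, it tends to zero a.s.\ only if $\sum_je^{-1/\nu_j}<\infty$. The inequality $e^z\ge z$ gives $1/\nu_j\ge\log j-je^{-1/\nu_j}$, so in that case the budget is infinite.
\end{remark}

\section{Necessary and Sufficient Conditions}

We now show that Algorithm~1 succeeds whenever any algorithm does. Privacy is imposed only on the messages, while an estimate may also use a private seed. The first lemma deals with this. It is the product property of communication protocols, which is familiar from two-party DP \cite{mcgregor}.

\begin{lemma}\label{le:post}
Fix $r_2=\cdots=r_m=0$. For any algorithm and any $K$, the vector $(x_2^0,\dots,x_2^K)$ has the law of a randomized post-processing of $\mathcal{O}$ that does not depend on $r_1$.
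\end{lemma}

\begin{proof}
Let $\mathcal{O}^K$ consist of the messages sent before iteration $K$, and let $\omega_-=(\omega_2,\dots,\omega_m)$. We claim that $\omega_1$ and $\omega_-$ are independent given $\mathcal{O}^K=o$, and that the conditional law of $\omega_-$ has a version $\Lambda_K(o,\cdot)$ that does not depend on $r_1$.

This is clear for $K=0$. Given $\mathcal{O}^K=o$, the next messages of agent 1 are a function of $\omega_1$. The next messages of the other agents are a function of $\omega_-$ that does not involve $r_1$. Conditioning a product law on one function of each factor gives a product law. Its second factor is the disintegration of $\Lambda_K(o,\cdot)$ along the second function. This can be chosen jointly measurable because the spaces are standard Borel, and it does not involve $r_1$. The claim follows by induction.

Finally, $(x_2^0,\dots,x_2^K)$ is a fixed function of $(\omega_-,\mathcal{O}^K)$.
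\end{proof}

The second lemma limits the consistent private estimation of infinitely many parameters.

\begin{lemma}\label{le:key}
Let $\beta_n\in[0,1/2]$ for $n\ge1$. For each sequence $\theta=(\theta_n)$ in $[-1,1]$, let $(\hat\theta_n)$ be a random real sequence whose law $\PP_\theta$ depends measurably on $\theta$. Assume that:
\begin{enumerate}
\item for every $\theta$, $\hat\theta_n-\theta_n\to0$ in $\PP_\theta$-probability;
\item for every $N$, the laws of $(\hat\theta_1,\dots,\hat\theta_N)$ under $\theta$ and $\theta'$ satisfy the $(\epsilon,\tau)$ inequality \eqref{eq:dp} whenever $|\theta_n-\theta_n'|\le\beta_n$ for all $n$.
\end{enumerate}
If $\tau=0$, then $\sum_n\beta_n<\infty$. If $\tau<1$, then $\sum_n\beta_n^2<\infty$.
\end{lemma}

\begin{proof}
Put $S_n=\sgn\hat\theta_n$. Suppose that $\theta$ is random and that each $\theta_n$ has a density bounded by $1$. For every $u>0$,
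\[
\PP[S_n\ne\sgn\theta_n]\le2u+\PP[|\hat\theta_n-\theta_n|\ge u].
\]
The first assumption and dominated convergence then give
\begin{equation}\label{eq:sign}
\PP[S_n\ne\sgn\theta_n]\to0 .
\end{equation}
For $\xi\in\{-1,1\}$, define
\[
T_{n,\xi}(z)=z+\xi\beta_n(1-|z|).
\]
This is an increasing bijection of $[-1,1]$. It moves each point by at most $\beta_n$, and its derivative at $z\ne0$ is $1-\xi\beta_n\sgn z$. From now on, the $\theta_n$ are independent and uniform on $[-1,1]$.

\emph{The case $\tau=0$.} Fix $N$. For $\xi\in\{-1,1\}^N$, let $P_\xi(\theta)=\PP_\theta[(S_1,\dots,S_N)=\xi]$. Let $T_{-\xi}$ apply $T_{n,-\xi_n}$ to coordinate $n\le N$ and leave the other coordinates fixed. By privacy, $P_\xi(T_{-\xi}\theta)\ge e^{-\epsilon}P_\xi(\theta)$. A change of variables in each summand gives
\begin{align*}
1=\sum_\xi\EE P_\xi(\theta)&=\sum_\xi\EE\Big[P_\xi(T_{-\xi}\theta)\prod_{n\le N}(1+\beta_n\xi_n\sgn\theta_n)\Big]\\
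&\ge e^{-\epsilon}\,\EE\prod_{n\le N}(1+\beta_nS_n\sgn\theta_n).
\end{align*}
Let $\pi_n=\PP[S_n\ne\sgn\theta_n]$. On $[0,1/2]$ we have $\log(1+\beta)\ge\beta/2$ and $\log(1-\beta)\ge-2\beta$. Jensen's inequality therefore yields
\[
\epsilon\ge\sum_{n\le N}\beta_n\Big(\frac{1-\pi_n}{2}-2\pi_n\Big).
\]
This holds for every $N$, and $\pi_n\to0$ by \eqref{eq:sign}. Hence $\sum_n\beta_n<\infty$.

\emph{The case $\tau<1$.} Suppose that $V_N=\sum_{n\le N}\beta_n^2\to\infty$. Let the $\xi_n$ be independent uniform signs, independent of $\theta$, and set $\theta_n'=T_{n,\xi_n}(\theta_n)$ for all $n$. Given $(\theta,\xi)$, generate signs $S$ from $\PP_\theta$ and signs $S'$ from $\PP_{\theta'}$. Put
\[
Z_N=\sum_{n\le N}\beta_n\xi_nS_n,\qquad Z_N'=\sum_{n\le N}\beta_n\xi_nS_n' .
\]
Applying privacy for each $(\theta,\xi)$ and averaging gives
\begin{equation}\label{eq:attack}
\PP[Z_N'>V_N/2]\le e^\epsilon\,\PP[Z_N>V_N/2]+\tau .
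\end{equation}
Since $\xi$ is independent of $S$, we have $\EE Z_N^2=V_N$. So the right side tends to $\tau$.

We show that the left side tends to $1$. Given $\xi_n=1$, the density of $\theta_n'$ is $1/(2+2\beta_n)$ on $(-1,\beta_n)$ and $1/(2-2\beta_n)$ on $(\beta_n,1)$. Given $\xi_n=-1$, it is the mirror image. Let $X_n$ be the indicator of $|\theta_n'|>\beta_n$. Then $\EE X_n=1/(1+\beta_n)\ge2/3$, and Bayes' rule gives
\[
\EE[\xi_n\mid\theta_n']=\beta_nX_n\sgn\theta_n' .
\]
Given $\theta'$, the $\xi_n$ are independent of each other and of $S'$. So, given $(\theta',S')$, the variable $Z_N'$ has variance at most $V_N$. Its conditional mean is
\[
\sum_{n\le N}\beta_n^2X_nS_n'\sgn\theta_n'\ \ge\ \sum_{n\le N}\beta_n^2X_n-2\sum_{n\le N:\,S_n'\ne\sgn\theta_n'}\beta_n^2 .
\]
The first sum on the right has independent terms, mean at least $2V_N/3$, and variance at most $V_N$. The second sum has mean $o(V_N)$, by \eqref{eq:sign} applied to $\theta'$. The inequalities of Chebyshev and Markov now give $\PP[Z_N'>V_N/2]\to1$. This contradicts \eqref{eq:attack}.
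\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:L} and~\ref{as:r} hold. Let $\delta_k\ge0$ be arbitrary, let $\eta_k$ be a regular rate, and let $p\in\{1,2\}$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some algorithm satisfies $\Err_k/\eta_k\to0$ in probability for all admissible signals, and is $(\epsilon,\tau)$-DP for some $\epsilon<\infty$, with $\tau=0$ if $p=1$ and some $\tau<1$ if $p=2$.
\item[(ii)] Some schedule satisfies $g_j\to0$ and $\sum_j(\delta_{t_j}/\eta_{t_j})^p<\infty$.
\item[(iii)] Algorithm~1 can be tuned to be $\epsilon$-DP for any given $\epsilon>0$ (if $p=1$), or $(0,\tau)$-DP for any given $\tau>0$ (if $p=2$), while $\Err_k/\eta_k\to0$ a.s.\ and in every moment for all admissible signals.
\end{enumerate}
If $\delta_k$ is nonincreasing, they are also equivalent to
\begin{enumerate}
\item[(iv)] $\gamma_k/\eta_k\to0$ and $\displaystyle\sum_k\gamma_k\delta_k^p/\eta_k^{p+1}<\infty$.
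\end{enumerate}
When $\eta_k\to0$, the same equivalences hold with ``$\to0$'' replaced by ``is bounded'' throughout (i)--(iv).
\end{theorem}

\begin{proof}
We call the two versions the vanishing case and the bounded case. The equivalence of (ii) and (iv) is part 2 of Lemma~\ref{le:sched}, and (iii) clearly implies (i).

\emph{(ii) implies (iii).} Define $\kappa_j>0$ by
\[
\kappa_j^p=\Big(\sum_{l\ge j}q_{t_l}^p\Big)^{1/2}+\frac1{j+1}.
\]
Then $\kappa_j\to0$. Telescoping the square roots of the tails gives $\sum_j(q_{t_j}/\kappa_j)^p\le2(\sum_jq_{t_j}^p)^{1/2}<\infty$. Set $\nu_j=M\kappa_j\eta_{t_j}$ for a constant $M>0$. Then $u_j=q_{t_j}/(M\kappa_j)$, so $\sum_ju_j^p$ is finite, and it is as small as we wish for large $M$. Theorem~\ref{th:dp} gives the privacy claim. Theorem~\ref{th:conv} and Lemma~\ref{le:R} give the accuracy claim in both cases.

\emph{(i) implies (ii).} We use only signals with $r_2=\cdots=r_m=0$ and $r_1^k=(f^k,0,\dots,0)^T$. Let $\hat f^k$ be $m$ times the first coordinate of $x_2^k$. Then $|\hat f^k-f^k|\le m\Err_k$.

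\emph{Step 1: the clock has small steps.} Let $f^0=0$ and $f^{k+1}=(1-\alpha_k)f^k+\xi_k\gamma_k$, with independent uniform signs $\xi_k$. Every such signal is admissible. By Definition~\ref{def:alg}, the pair $(f^k,\hat f^{k+1})$ is independent of $\xi_k$. Hence
\[
\PP[m\Err_{k+1}\ge\gamma_k]\ge1/2 .
\]
By dominated convergence, the accuracy property in (i) also holds for this random signal. Since $\eta_{k+1}\le\eta_k$, we get $w^*=0$ in the vanishing case and $w^*<\infty$ in the bounded case.

\emph{Step 2: choice of cells.} Suppose that (ii) fails. We choose disjoint clock intervals $Y_n=[c_n,c_n+h_n)\subseteq[0,\infty)$, $n\ge1$, in increasing order. Write $I_n=\{k:s_k\in Y_n\}$ and $\underline\eta_n=\min_{k\in I_n}\eta_k$. We require that:
\begin{enumerate}
\item[(a)] some $k_n\in I_n$ has $s_{k_n}$ in the middle half of $Y_n$, and $\eta_{k_n}\le2\underline\eta_n$;
\item[(b)] $H\triangleq\sup_nh_n\underline\eta_n<\infty$;
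\item[(c)] $\sum_n\big(h_n^{-1}\min_{k\in I_n}q_k\big)^p=\infty$;
\item[(d)] $h_n$ is constant in the vanishing case, and $h_n\to\infty$ in the bounded case.
\end{enumerate}
For fixed $h>2w^*$, all sufficiently late cells $B_j(h)$ satisfy (a), by \eqref{eq:reg} and the observation before Lemma~\ref{le:sched}.

In the vanishing case, Lemma~\ref{le:sched} gives an $h>0$ with $\Phi_p(h)=\infty$. We take all sufficiently late cells of that width. Then (b) holds with $H\le h\eta_0$.

In the bounded case, Lemma~\ref{le:sched} gives $\Phi_p(h)=\infty$ for every $h>2w^*$. For each integer $h>2w^*$ in turn, we take finitely many cells of width $h$ that together contribute at least $1$ to the sum in (c). We take them to the right of all earlier choices, and so late that (a) holds and $h\eta_k\le1$ on them. This is possible because $\eta_k\to0$.

\emph{Step 3: a family of admissible signals.} Let $\psi_n(s)$ be the distance from $s$ to $\mathbb{R}\setminus Y_n$. For a sequence $\theta$ in $[-1,1]$, define
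\[
f_\theta^k=\sum_n\theta_n\,\underline\eta_n\,\psi_n(s_k).
\]
At most one term is nonzero for each $k$. Thus $|f_\theta^k|\le H$, and also $f_\theta^0=0$.

From $k$ to $k+1$, only the terms with $k\in I_n$ or $k+1\in I_n$ can change. There are at most two of them, and for each we have $\underline\eta_n\le\eta_k$. Since $\psi_n$ is $1$-Lipschitz,
\[
|f_\theta^{k+1}-f_\theta^k|\le2\eta_kw_k=2\gamma_k .
\]
So $f_\theta$ is admissible, with $C=2+AH$.

Put $\beta_n=\min\{1/2,\ h_n^{-1}\min_{k\in I_n}q_k\}$. By (c), $\sum_n\beta_n^p=\infty$. If $|\theta_n-\theta_n'|\le\beta_n$ for all $n$, then
\[
|f_\theta^k-f_{\theta'}^k|\le\beta_nh_n\underline\eta_n\le q_k\eta_k=\delta_k\qquad\text{for }k\in I_n .
\]
Both signals vanish outside the sets $I_n$, so they are adjacent.

\emph{Step 4: estimation of $\theta$.} Define $\hat\theta_n=\hat f^{k_n}/(\underline\eta_n\psi_n(s_{k_n}))$. By (a),
\[
|\hat\theta_n-\theta_n|\le\frac{8m}{h_n}\cdot\frac{\Err_{k_n}}{\eta_{k_n}} .
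\]
By (i) and (d), this tends to zero in probability for every $\theta$, in both cases. By Step 3 and Lemma~\ref{le:post}, the second assumption of Lemma~\ref{le:key} also holds. That lemma gives $\sum_n\beta_n^p<\infty$, a contradiction.
\end{proof}

Taking $\eta_k=1$ gives the criterion for exact tracking.

\begin{corollary}\label{cor:exact}
Let Assumptions~\ref{as:L} and~\ref{as:r} hold, let $\delta_k$ be nonincreasing, and fix $\epsilon>0$ and $\tau\in(0,1)$. An $\epsilon$-DP algorithm with $\Err_k\to0$ for all admissible signals exists if and only if \eqref{eq:new} holds. An $(\epsilon,\tau)$-DP algorithm with this property exists if and only if $\gamma_k\to0$ and $\sum_k\gamma_k\delta_k^2<\infty$. The conditions are the same for convergence in probability, in mean square, and almost surely.
\end{corollary}

\begin{remark}
The proof of necessity uses privacy only for pairs of admissible signals with the same initial value. It therefore also applies when the initial state is held fixed, as in \cite{wang}. It does not apply to agents that share secret keys, which Definition~\ref{def:alg} excludes. Step 1 uses no privacy at all and reflects only the one-step communication delay.
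\end{remark}

The algorithm of \cite{wang} also tolerates persistent noise on the links. This property can be kept under our weaker condition on $\delta_k$.

\begin{corollary}\label{cor:noise}
Assume the hypotheses of Lemma~\ref{le:wang}, where $\zeta_i^k$ is now link noise that is added to the messages of agent $i$ and is independent of the seeds. Suppose that (ii) holds with $\eta_k=1$ and $p=1$. Then, for every $\epsilon>0$, some $\epsilon$-DP algorithm achieves $\Err_k\to0$ a.s.\ for all admissible signals.
\end{corollary}

\begin{proof}
Construct $y_i^k$ as in the proof of (iii). By \eqref{eq:hold} and \eqref{eq:D}, $\|y_i^k-r_i^k\|\le D_k\to0$. Choose $1\le M_k\to\infty$ with $\sum_kM_k^2\gamma_k^2/\chi_k<\infty$, and put $\tilde\gamma_k=\min\{1,M_k\gamma_k\}$. Since $\chi_k\to0$, we have $M_k\gamma_k\to0$. Hence $\gamma_k/\tilde\gamma_k\to0$, $\alpha_k/\tilde\gamma_k\to0$, and $\sum_k\tilde\gamma_k=\infty$.

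Each agent smooths its copy by
\[
z_i^0=y_i^0,\qquad z_i^{k+1}=(1-\alpha_k)\big(z_i^k+\tilde\gamma_k(y_i^k-z_i^k)\big).
\]
Then
\[
\|z_i^{k+1}-r_i^{k+1}\|\le(1-\tilde\gamma_k)\|z_i^k-r_i^k\|+\tilde\gamma_k\big(D_k+C\gamma_k/\tilde\gamma_k\big),
\]
so $z_i^k-r_i^k\to0$. Moreover, $\|z_i^{k+1}-(1-\alpha_k)z_i^k\|\le\tilde\gamma_k\sup_l\|y_i^l-z_i^l\|$, and the supremum is finite. Given the seeds, the $z_i$ are therefore admissible for $\tilde\gamma_k$, which satisfies \eqref{eq:wangcond}.

Run \eqref{eq:wang} with $z_i$ in place of $r_i$. Lemma~\ref{le:wang}, applied conditionally on the seeds, gives $x_i^k-\bar z^k\to0$ a.s. Hence $\Err_k\to0$ a.s. The messages are functions of the samples and the link noise, so the proof of Theorem~\ref{th:dp} gives $\epsilon$-DP.
\end{proof}

\section{Examples and Comparison}\label{sec:ex}

The infinite-horizon guarantee of \cite[Theorem 2]{wang} takes $\delta_k=C_r\chi_k\gamma_k$ and Laplace noise with scale proportional to $\sigma_k$. It assumes \eqref{eq:wangcond} and $\sum_k\gamma_k/\sigma_k<\infty$. H\"older's inequality then gives
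\begin{align*}
\sum_k(\chi_k\gamma_k)^{2/3}&\le\Big(\sum_k\chi_k^2\sigma_k^2\Big)^{1/3}\Big(\sum_k\frac{\gamma_k}{\sigma_k}\Big)^{2/3}<\infty,\\
\sum_k\gamma_k^{6/5}&\le\Big(\sum_k\frac{\gamma_k^2}{\chi_k}\Big)^{2/5}\Big(\sum_k(\chi_k\gamma_k)^{2/3}\Big)^{3/5}<\infty .
\end{align*}
This proves \eqref{eq:old}. In particular, $\gamma_k\to0$ and $\sum_k\delta_k<\infty$. So the hypotheses of \cite{wang} imply (ii) for $\eta_k=1$ and $p=1$, with the schedule $t_j=j$, whether or not $\delta_k$ is monotone.

For power laws, Theorem~\ref{th:main} gives the optimal rate, including the critical power of the logarithm.

\begin{corollary}\label{cor:power}
Let Assumptions~\ref{as:L} and~\ref{as:r} hold with $\gamma_k=(k+1)^{-a}$, $0<a\le1$, and let $\delta_k=(k+1)^{-b}$, $b\ge0$. Take $p=1$ for $\epsilon$-DP with $\epsilon>0$, and $p=2$ for $(\epsilon,\tau)$-DP with $0<\tau<1$. Put
\[
c^*=\frac{a+pb-1}{p+1}.
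\]
The following hold both in probability and almost surely.
\begin{enumerate}
\item Exact tracking is attainable if and only if $c^*>0$.
\item If $0<c^*\le a$, then $\Err_k=O(k^{-c^*}\log^\ell k)$ is attainable if and only if $\ell>1/(p+1)$.
\item If $c^*>a$, then $\Err_k=O(k^{-a})$ is attainable, and $\Err_k=o(k^{-a})$ is unattainable even without privacy.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is Corollary~\ref{cor:exact}. For $c>0$ and real $\ell$, let $\eta_k=k^{-c}\log^\ell k$ for large $k$, extended to a positive nonincreasing sequence. Then $\eta_k-\eta_{k+1}=O(\eta_k/k)$. This is $o(\min\{\gamma_k,\eta_k\})$ because $a\le1$, so the rate is regular. The series in (iv) has terms of order
\[
k^{-1-(p+1)(c^*-c)}(\log k)^{-(p+1)\ell}.
\]
The bounded case of Theorem~\ref{th:main} with $c=c^*$ gives part 2. With $c=a$ and $\ell=0$, it gives the first claim of part 3. The second claim is Step 1 of the proof of that theorem.
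\end{proof}

For these sequences, \eqref{eq:old} requires $a>5/6$ and $b>3/2$, while the exact condition for $\epsilon$-DP is $a+b>1$. The numerical example of \cite{wang} corresponds to $a=1$ and $b=1.9$. No rate is proved there. For that example, Algorithm~1 attains $\Err_k=O(k^{-0.95}\log^\ell k)$ for every $\ell>1/2$, and no $\epsilon$-DP algorithm attains $\ell=1/2$ for all admissible signals.

For the same class of signals, much larger changes can be hidden. With $\delta_k=(\log(k+2))^{-\ell}$ and $\ell\ge0$, Corollary~\ref{cor:exact} shows that exact tracking is compatible with $\epsilon$-DP if and only if $\ell>1$. It is compatible with approximate DP if and only if $\ell>1/2$.

\section{Conclusions}

For a non-summable drift bound and independently randomizing agents, we have characterized when dynamic average consensus can be both exact and differentially private, and which regular rates are attainable. For nonincreasing $\delta_k$, exact tracking requires $\gamma_k\to0$ and is then decided by the series $\sum_k\gamma_k\delta_k$ under $\epsilon$-DP, and by $\sum_k\gamma_k\delta_k^2$ under approximate DP. Sampling and holding each signal is enough to reach these limits. Our results are sharp in the iteration index for a fixed network, dimension, and privacy level. We have not optimized the dependence of the constants on $m$, $d$, $\lambda$, $\epsilon$, and $\tau$.

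\end{document}
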